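# A Short Proof of Block-sparse Recovery under Kernel Block RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Khandekar proved that sum-of-norms minimization recovers $s$-block-sparse solutions exactly when the kernel block isometry constant satisfies $\delta^{\mathcal B}_{2s}<\sqrt2-1$. We give a short, self-contained proof. The standard proofs decompose the error into many sparse vectors. Ours needs no such decomposition and applies the isometry hypothesis once, to one set of $2s$ blocks. It works under the weaker hypothesis $\delta^{\mathcal B}_{2s}<1/\sqrt2$, the threshold of Cai and Zhang. We also give a complete proof of the companion theorem on block iterative hard thresholding.

## 1 Introduction

Let $\Phi\in\Re^{m\times n}$ be a matrix whose columns are divided into $k$ blocks, and suppose that $y=\Phi x$ has a solution using at most $s$ of them. Garg and Khandekar [11] proposed to find it by minimizing the sum of the Euclidean norms of the blocks' contributions to $y$. Their main theorem [11, Theorem 3.1] says that this relaxation is exact under a condition that they call the *kernel block restricted isometry property* (KB-RIP).

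The difficulty in theorems of this kind is that the hypothesis concerns sparse vectors, while the error $h$ between two solutions need not be sparse. The usual remedy is to separate the $s$ largest blocks of $h$, called the *head*, and to express the remaining *tail* as a sum or an average of sparse vectors.

In this paper the tail is left intact. We apply the identity minus the Gram operator to the head, and select the $s$ largest blocks of *that vector* outside the head. These blocks control the whole interaction between head and tail, and the Cauchy–Schwarz inequality finishes the proof.

Section 2 gives the definitions and reviews the earlier proofs. Section 3 proves the main theorem, extends it to noisy data, and states the guarantee for the combinatorial algorithm of [11]. Section 4 concludes. The analysis of the algorithm, which the main theorem does not use, is in the supplementary material.

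## 2 Preliminaries and Related Work

Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1 The restricted isometry property

**Definition 2.1 (Restricted isometry property [4])** *The constant $\delta_r$ of $\Phi$ is the least $\delta\ge0$ such that $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ whenever $x$ has at most $r$ non-zero entries.*

There are two standard ways to deduce exact $\ell_1$ recovery from a bound on $\delta_{2s}$.

The first sorts the tail and cuts it into groups of size $s$. It bounds the $\ell_2$ norm of each group by means of the $\ell_1$ norm of the preceding one, and sums a restricted orthogonality estimate over the groups. The shortest version requires $\delta_{2s}<1/3$ (see [10, Chapter 6] or [1, Section 15.3]), which is too restrictive for the theorem considered here. Candès [3] reaches $\sqrt2-1$ by treating the head and the first group together.

The second is due to Cai and Zhang [2] and reaches $1/\sqrt2$, which cannot be increased uniformly in $s$ [2, 6]. They show by induction that a vector with $\|v\|_\infty\le\mu$ and $\|v\|_1\le s\mu$ is a convex combination of $s$-sparse vectors obeying the same bounds (see also Xu and Xu [13]). They then substitute these vectors into a quadratic identity with two tuned parameters. This decomposition remains in use in recent work [14].

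The proof of Cai and Zhang is the closest to ours. Inequality (4) below is the dual form of their decomposition, but it has a two-line direct proof, and with it the quadratic identity is not needed. Singling out the columns most correlated with a given vector is also an older idea, used in the dual certificate construction of Candès and Tao [4].

### 2.2 Block RIP

Block RIP imposes the inequality of Definition 2.1 on vectors with at most $r$ non-zero blocks. Eldar and Mishali [7] carried the proof of Candès over to this setting, and [11] obtains its main theorem by reduction to their result. Chen and Li [5] did the same for the proof of Cai and Zhang. The constant $1/\sqrt2$ for KB-RIP can therefore be deduced from known results. Our contribution is the proof, which uses none of them.

### 2.3 Kernel block restricted isometry property

Let $\mathcal B$ be the partition of $\Phi$ into blocks $\Phi_1,\dots,\Phi_k$, and write $x=(x_1,\dots,x_k)$ accordingly. As in [11], $x$ is *$r$-block-sparse* if $\Phi_ix_i\ne0$ for at most $r$ indices $i$.

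**Definition 2.2 (Kernel block RIP [11])** *The constant $\delta_r^{\mathcal B}$ is the least $\delta\ge0$ such that every $r$-block-sparse $x$ satisfies*
$$\Big|\,\|\Phi x\|^2-\sum_i\|\Phi_ix_i\|^2\Big|\le\delta\sum_i\|\Phi_ix_i\|^2 .$$

We work directly with the contributions $\Phi_ix_i$. Let $V$ be the space of tuples $u=(\Phi_1x_1,\dots,\Phi_kx_k)$, with inner product $\langle u,v\rangle=\sum_iu_i^\top v_i$. By appending blocks that are identically zero, we may assume that the tuples have at least $2s$ blocks. Let $\operatorname{supp}(u)$ be the set of non-zero blocks of $u$, and let $u_U$ be $u$ with the blocks outside $U$ set to zero. Define $A:V\to\Re^m$ and the self-adjoint map $E:V\to V$ by
$$Au=\sum_iu_i,\qquad E=I-A^*A .$$

The following restatement of the isometry property is standard in the analysis of thresholding algorithms [9, 10].

**Lemma 2.1** *If $|U\cup\operatorname{supp}(v)|\le r$, then $\|(Ev)_U\|\le\delta_r^{\mathcal B}\|v\|$.*

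**Proof.** Let $W=U\cup\operatorname{supp}(v)$. On the vectors supported in $W$, the map $u\mapsto(Eu)_W$ is self-adjoint and has quadratic form $\|u\|^2-\|Au\|^2$. By Definition 2.2, its eigenvalues lie in $[-\delta_r^{\mathcal B},\delta_r^{\mathcal B}]$. ∎

## 3 Our Results

### 3.1 Exact convex relaxation

Since $\sqrt2-1<1/\sqrt2$, the following statement contains [11, Theorem 3.1].

**Theorem 3.1 (Exact convex relaxation)** *Suppose that $\delta^{\mathcal B}_{2s}<1/\sqrt2$ and that $y=\Phi x^*$ for an $s$-block-sparse $x^*$. Then the optimal solutions of*
$$\min\ \sum_{i}\|\Phi_ix_i\|\quad\text{subject to}\quad y=\Phi x\tag{1}$$
*are exactly the $s$-block-sparse solutions of $y=\Phi x$. They all satisfy $\Phi_ix_i=\Phi_ix_i^*$ for every $i$. In particular, if each $\Phi_i$ has full column rank, then $x^*$ is the unique optimum.*

**Proof.** Let $x$ be feasible, with objective value at most that of $x^*$. Let $u,u^*\in V$ be the corresponding tuples and put $h=u-u^*$. We show that $h=0$.

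With $S^*=\operatorname{supp}(u^*)$, the triangle inequality gives
$$0\ \ge\ \sum_i\big(\|u_i\|-\|u_i^*\|\big)\ \ge\ \sum_{i\notin S^*}\|h_i\|-\sum_{i\in S^*}\|h_i\|.\tag{2}$$
Thus $S^*$ carries at least half of $\sum_i\|h_i\|$, and hence so does the set $S$ of the $s$ largest blocks of $h$. (Blocks are compared by norm, with ties broken arbitrarily.) If $\mu$ is the mean of $\|h_i\|$ over $S$, then
$$\max_{i\notin S}\|h_i\|\le\mu,\qquad\sum_{i\notin S}\|h_i\|\le s\mu,\qquad\mu\sqrt s\le\|h_S\|.\tag{3}$$

Put $w=E(h_S)$, and let $T$ be the set of the $s$ largest blocks **of $w$** outside $S$. A weighted sum with weights at most $\mu$ and total weight at most $s\mu$ is largest when the $s$ largest terms receive weight $\mu$. That is,
$$\sum_{i\notin S}\|h_i\|\,\|w_i\|\le\mu\sum_{i\in T}\|w_i\|.\tag{4}$$
Explicitly, let $\tau=\min_{i\in T}\|w_i\|$. Then $\sum_{i\notin S}\|h_i\|(\|w_i\|-\tau)\le\mu\sum_{i\in T}(\|w_i\|-\tau)$ holds term by term, and we add $\tau\sum_{i\notin S}\|h_i\|\le\tau s\mu$.

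The right side of (4) is at most $\mu\sqrt s\,\|w_T\|\le\|h_S\|\|w_T\|$. Also $Ah=0$, so $Eh=h$. The Cauchy–Schwarz inequality and Lemma 2.1 now give
$$
\begin{aligned}
\|h_S\|^2=\langle Eh,h_S\rangle=\langle h,w\rangle
&\le\|h_S\|\big(\|w_S\|+\|w_T\|\big)\\
&\le\sqrt2\,\|h_S\|\,\|w_{S\cup T}\|
\ \le\ \sqrt2\,\delta^{\mathcal B}_{2s}\,\|h_S\|^2 .
\end{aligned}\tag{5}
$$
Since $\sqrt2\,\delta_{2s}^{\mathcal B}<1$, the largest blocks of $h$ vanish, and so $h=0$.

Consequently $x^*$ is optimal, and every optimum has the same tuple as $x^*$ and is therefore $s$-block-sparse. As $x^*$ was an arbitrary $s$-block-sparse solution, the theorem follows. ∎

Nothing about $A$ was used beyond Lemma 2.1. With $V=\Re^n$ and $A=\Phi$, the same lines prove exact recovery below $1/\sqrt2$ for ordinary RIP and for block RIP.

### 3.2 Relationship with group lasso

The constrained group lasso with kernels $\Phi_i^\top\Phi_i$ is program (1) with its constraint relaxed to $\|y-\Phi x\|\le\epsilon$. Handling it costs one more term in (5), and gives the same noise constant as [2, Theorem 2.1].

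**Corollary 3.1** *Let $\delta=\delta_{2s}^{\mathcal B}<1/\sqrt2$, and let $x^*$ be $s$-block-sparse with $\|y-\Phi x^*\|\le\epsilon$. Every optimum $x$ of the relaxed program satisfies*
$$\Big(\sum_i\|\Phi_i(x_i-x_i^*)\|^2\Big)^{1/2}\le\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}\,\epsilon .$$

**Proof.** Inequalities (2)–(4) and the upper bound on $\langle h,w\rangle$ in (5) did not use $Ah=0$. Now $\|Ah\|\le2\epsilon$, so
$$\|h_S\|^2=\langle h,w\rangle+\langle Ah,Ah_S\rangle\le\sqrt2\,\delta\|h_S\|^2+2\epsilon\sqrt{1+\delta}\,\|h_S\| .$$
Solve for $\|h_S\|$, and note that $\|h\|^2\le\|h_S\|^2+s\mu^2\le2\|h_S\|^2$ by (3). ∎

### 3.3 The combinatorial algorithm

Assume now, as in [11], that each $\Phi_i$ has full column rank. The *Block IHT* algorithm of [11] starts from $x=0$. In each iteration it computes
$$\hat x_i=x_i+(\Phi_i^\top\Phi_i)^{-1}\Phi_i^\top(y-\Phi x)\qquad(1\le i\le k),$$
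keeps the $s$ blocks with the largest $\|\Phi_i\hat x_i\|$, and sets the others to zero. Once the inverses are stored, an iteration multiplies a vector once by each of $\Phi$, $\Phi_i^\top$ and $(\Phi_i^\top\Phi_i)^{-1}$ to form $\hat x$.

Let $\phi=(1+\sqrt5)/2$, and let $\lambda_{\min}$ be the least eigenvalue among the matrices $\Phi_i^\top\Phi_i$.

**Theorem 3.2 ([11, Theorem 3.2])** *Suppose that $y=\Phi x^*$ for an $s$-block-sparse $x^*$, and that*
$$\alpha=\phi\cdot\min\{\sqrt3\,\delta_{2s}^{\mathcal B},\ \delta_{3s}^{\mathcal B}\}<1 .$$
*After $t\ge1$ iterations, Block IHT holds an $s$-block-sparse $x$ with*
$$\|x-x^*\|^2\le\frac{2\|y\|^2}{\lambda_{\min}}\,\alpha^t\qquad\text{and}\qquad\|y-\Phi x\|^2\le2\|y\|^2\alpha^t .$$

The proof in the supplementary material also rests on Lemma 2.1 alone. Its contraction step is a condensed form of the golden-ratio estimate of Shen and Li [12] and Zhao and Luo [15], and we claim no new idea for that step. The remainder obtains the leading constant $2$.

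The restriction $t\ge1$, implicit in [11], is necessary. For two unit columns with inner product $-0.6$, singleton blocks, $s=2$ and $x^*=(1,1)$, the first bound at $t=0$ would read $2\le1.6$.

## 4 Conclusions

Exact recovery under kernel block RIP follows from one application of the isometry hypothesis, provided that the second set of $s$ blocks is chosen from $E(h_S)$ instead of from $h$. This choice removes the grouping of the tail used in [3, 7, 8], as well as the convex decomposition and quadratic identity used in [2, 5]. It still attains the constant $1/\sqrt2$.

## Supplementary Material: Proof of Theorem 3.2

Put $\delta=\alpha/\phi$, so that $\delta^{\mathcal B}_{2s}\le\delta<1/\phi$. Let $u^*$ and $u^t$ be the tuples of $x^*$ and of the $t$-th iterate $x$, and set $d^t=u^t-u^*$ and $r_t=\|d^t\|$. Since $\lambda_{\min}\|x-x^*\|^2\le r_t^2$, it suffices to bound both $r_t^2$ and $\|Ad^t\|^2$ by $2\alpha^t\|y\|^2$.

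**Contraction.** The $i$-th block of $A^*v$ is the orthogonal projection of $v$ onto the column space of $\Phi_i$. Iteration $t$ therefore forms
$$z=u^{t-1}+A^*(y-Au^{t-1})=u^*+Ed^{t-1}$$
and sets $u^t=z_T$, where $T$ is the set of the $s$ largest blocks of $z$. Fix $S\supseteq\operatorname{supp}(u^*)$ with $|S|=s$, and put
$$e^t=(Ed^{t-1})_{S\cup T},\qquad a_t=\|e^t_{T\setminus S}\|,\qquad b_t=\|e^t_S\| .$$

Lemma 2.1 gives $\|e^t\|\le\delta_{3s}^{\mathcal B}r_{t-1}$ and $b_t\le\delta_{2s}^{\mathcal B}r_{t-1}$. The parts of $d^{t-1}$ inside and outside $S$ each have at most $s$ non-zero blocks, so applying the lemma to them separately gives $a_t\le\sqrt2\,\delta_{2s}^{\mathcal B}r_{t-1}$. Hence
$$a_t^2+b_t^2\le\delta^2r_{t-1}^2.\tag{6}$$

The vector $e^t-d^t=z_{S\setminus T}$ is supported in $S$. By the choice of $T$,
$$\|e^t-d^t\|\le\|z_{T\setminus S}\|=a_t,\qquad\text{and so}\qquad r_t^2\le a_t^2+(a_t+b_t)^2.\tag{7}$$
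The quadratic form on the right has largest eigenvalue $\phi^2$. With (6), this yields $r_t\le\alpha r_{t-1}$.

**The first iteration.** The case $u^*=0$ is trivial, so rescale to $r_0=\|u^*\|=1$. Write $b=b_1$. Then $b\le\delta$ and
$$\|y\|^2=1-\langle u^*,Eu^*\rangle\ge1-b .$$
By (6) and (7), $r_1^2\le3a_1^2+2b^2\le3\delta^2-b^2$. The function $2\alpha b-b^2$ increases on $[0,\delta]$, so
$$r_1^2+2\alpha b\le2\delta^2+2\alpha\delta=2\alpha^2\le2\alpha .$$
Thus $r_1^2\le2\alpha(1-b)\le2\alpha\|y\|^2$.

In this iteration $z=A^*y$. Therefore $\langle y,Au^1\rangle=\|u^1\|^2$ and $\|u^1\|\ge\|z_S\|\ge\langle z,u^*\rangle=\|y\|^2\ge1-\delta$. It follows that
$$\|Ad^1\|^2=\|y-Au^1\|^2\le\|y\|^2-(1-\delta)\|u^1\|^2\le\big(1-(1-\delta)^2\big)\|y\|^2\le2\alpha\|y\|^2 .$$

**Later iterations.** Since $d^0=-u^*$ is a unit vector supported in $S$, self-adjointness of $E$ and (7) give
$$2b_2\ge2\langle Ed^1,d^0\rangle=2\langle d^1,e^1\rangle=r_1^2+a_1^2+b^2-\|e^1-d^1\|^2\ge r_1^2+b^2 .$$
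Combining this with (6) and (7), and then maximizing over $b_2$, we get
$$r_2^2\le4a_2^2+\tfrac32b_2^2\le4\delta^2(2b_2-b^2)-\tfrac52b_2^2\le\delta^2\big(\tfrac{32}5\delta^2-4b^2\big).$$
As $\delta^2<\frac25$, the last bracket is at most
$$\tfrac{64}{25}-4b^2=\tfrac{16}5(1-b)-\big(2b-\tfrac45\big)^2\le2\phi\|y\|^2 .$$
So $r_2^2\le2\phi\delta^2\|y\|^2$. Finally, $d^t$ has at most $2s$ non-zero blocks and $1+\delta\le\phi$. Hence, for $t\ge2$,
$$\max\{r_t^2,\|Ad^t\|^2\}\le\phi\,r_t^2\le\phi\,\alpha^{2t-4}r_2^2\le2\alpha^{2t}\|y\|^2\le2\alpha^t\|y\|^2 .\qquad∎$$
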